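# Nearly Logarithmic Hardness of Bandwidth and a Tight Time–Approximation Tradeoff on Caterpillars, under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bandwidth of an $n$-vertex graph can be approximated to within a polylogarithmic factor by means of Feige's volume respecting embeddings [Fei00]. We show that a nearly logarithmic loss is unavoidable, even on caterpillars. Under the Exponential Time Hypothesis (ETH), no polynomial time algorithm achieves ratio $c\log n/\log\log n$, for some $c>0$. This squares the hardness factor of Dubey, Feige and Unger, and matches the algorithm of Feige and Talwar for caterpillars. Assuming only that NP has no quasi-polynomial algorithms, we exclude ratio $\log^{1-\varepsilon}n$. For caterpillars we also determine the price of smaller ratios: ratio $r\le c\log n/\log\log n$ is attainable in time $2^{n^{O(1/r)}}$, and under ETH it requires time $2^{n^{\Omega(1/r)}}$ (for nondecreasing, efficiently computable $r(n)$). For arbitrary trees and every fixed $\varepsilon>0$, we give a randomized constant factor approximation in time $2^{O(n^\varepsilon)}$.

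## 1 Introduction

The bandwidth $\mathrm{bw}(G)$ of a graph is the least $b$ for which its vertices can be ordered so that adjacent vertices are at most $b$ places apart. Volume respecting embeddings were invented in order to approximate this quantity [Fei00], and the embeddings themselves are by now well understood. Their optimal distortion for general metrics is known [KLMN05], and Magen [Mag02] proved that polylogarithmically many dimensions suffice for them, at the price of a constant factor. The resulting approximation ratios are still large: $\tilde O(\log^3 n)$ for general graphs [DV01], and $O(\log^{2.5}n)$ for trees [Gup01]. We ask how much of this loss every algorithm must suffer, and how much time it takes to avoid it.

The standard test case is the class of *caterpillars*, the trees that consist of a path and of paths of arbitrary lengths hanging from it. Following Unger [Ung98], Dubey, Feige and Unger [DFU11] proved that every constant ratio is NP-hard on caterpillars. They also showed that ratio $c\sqrt{\log n/\log\log n}$ would put NP in quasi-polynomial time. We know of no stronger published bound, even for general graphs. On the other side, Feige and Talwar [FT09] achieve ratio $O(\log n/\log\log n)$ on caterpillars in polynomial time. They also achieve any fixed ratio above $1$ on trees in time $2^{\tilde O(\sqrt n)}$. For general graphs, ratio $O(r)$ is attainable in time $2^{n/r}n^{O(1)}$ [CKPW08].

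*Our Result:* There are constants $c,C>0$ such that, for $1\le r\le c\log n/\log\log n$: (i) the bandwidth of caterpillars can be approximated to within $r$ in time $2^{O(n^{C/r})}$; (ii) under ETH, this is impossible in time $2^{O(n^{c/r})}$. In (ii), $r$ is any nondecreasing, efficiently computable integer function of $n$.

For the lower bound, we build a caterpillar that contains many copies of a smaller one. If a given graph is 3-colorable, each copy can have a stretch of the line nearly to itself. Otherwise, something heavy is laid over one of the copies. This gains an additive unit of hardness while multiplying the size by only a polynomial factor.

For the algorithm, we show that at a loss of $O(r)$ the main path of a caterpillar can be made to pass only $n^{1/r}$ times over each point. Such layouts can be found by dynamic programming.

Nested caterpillars go back to [CS89,Ung98,DFU11]. The use of widely different frequencies to force overlaps comes from job shop scheduling [FS02,MS11]. The algorithm borrows the sweep of Saxe [Sax80], and the maximal function and Whitney decomposition of harmonic analysis [Ste70].

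*Applications* Under ETH, the best polynomial time ratio for caterpillars is $\Theta(\log n/\log\log n)$. Under the assumption of [DFU11], ratio $\log^{1-\varepsilon}n$ is impossible. These lower bounds apply to all graph classes that contain the caterpillars. In Section 5.2 we extend the algorithm to all trees, obtaining ratio $2^{O(1/\varepsilon^2)}$ in randomized time $2^{O(n^\varepsilon)}$ for fixed $\varepsilon$. We do not obtain a tight tradeoff for trees or for general graphs.

## 2 Preliminaries and Notation

Logarithms are binary. Integers are called *positions*, and $|J|$ is the number of positions in an interval $J$. The distinguished path of a caterpillar is its *backbone*. The other paths are *hairs*, each attached to a backbone vertex, its *root*. The length of a hair is its number of vertices, root excluded.

The *stretch* of a map on the vertices is its largest difference along an edge. A *placement* is a map to $\mathbb Z$ of stretch at most $1$, and its *load* is the largest number of vertices at one position. It maps a connected subgraph onto an interval, whose length is at most the diameter of that subgraph. Let $\beta(G)$ be the least load of a placement. Then
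$$\beta(G)\le \mathrm{bw}(G)\le 2\beta(G).$$
Indeed, an optimal order $\pi$ gives the placement $\lfloor \pi/\mathrm{bw}(G)\rfloor$, and a placement gives an order by sorting.

We use four known facts.

- ETH implies that 3-colorability of $N$-vertex graphs cannot be decided in time $2^{o(N)}$ [IPZ01].
- An optimal order can be found in time $n^{O(\mathrm{bw}(G))}$ [Sax80].
- Suppose items of size at most $M$ are fractionally assigned to bins. Then each item can be put wholly in one of its bins, in polynomial time, so that no bin gains more than $M$ [LST90].
- If $X$ is a sum of independent variables in $[0,a]$ and $t\ge 6\,\mathbb EX$, then $\mathrm{Prob}(X\ge t)\le 2^{-t/a}$ (Chernoff's bound).

## 3 A Reduction with a Large Gap

**Proposition 1.** *Given a graph $H$ on $N\ge2$ vertices and an integer $k\ge1$, one can construct in time $(kN)^{O(k)}$ a caterpillar $T$ and an integer $B$, such that $\beta(T)\le 3B$ if $H$ is 3-colorable, and $\beta(T)>kB$ otherwise.*

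Think of a lock with three identical sites, and of one key for each vertex of $H$. A key can rest only in a site, and the keys of adjacent vertices cannot share a site.

Let $Q=B=1200kN^2$. We may assume that $H$ has edges, and we orient them arbitrarily. Each edge $e$ gets a word $w_e$ of length $Q$ over the colors $1,\dots,6$, such that:

- any three consecutive symbols are distinct;
- every factor of length $Q/3$ occurs only once among all the words and their reversals.

To obtain these, take a binary de Bruijn sequence of order $\lceil\log (QN^2)\rceil\le Q/3$, pair its $i$-th bit with $i \bmod 3$, and cut disjoint words out of it.

We define caterpillars $T_j$, and integers $u_j\le|T_j|$ such that $T_j$ has diameter at most $2u_j$. Let $T_0$ be an edge and $u_0=1$. To define $T_j$, put $u=u_{j-1}$. A *pearl* is a copy of $T_{j-1}$, spliced into the backbone by the two ends of its own backbone. The *span* of a section of the backbone is its number of edges, where a pearl counts as $u$. The parts of $T_j$ are as follows.

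- A *wall* is a backbone path in which every vertex has $B$ hairs of length one.
- A *strand* of color $c\in\{1,\dots,10\}$ is a sequence of *periods*. A period is a wall of span $(Q^c-2)u$, followed by a pearl and a plain path of span $u$. In the lock the pearl precedes the plain path, and in the keys it follows it.
- A *letter* is a strand of span $E=Q^{12}u$. A *blank* is a plain path of span $E$.
- A *site* consists, for each edge $e$ in a fixed order, of a blank followed by letters spelling $w_e$. Its span is at most $Q^{14}u$.
- The *key* of a vertex $z$ is a modified site. If $z\notin e$, the word $w_e$ is replaced by a plain path of the same span. If $z$ is the tail of $e$, the blank before $w_e$ is replaced by a letter of color $7$, and if $z$ is its head, by a letter of color $8$.
- The *lock* consists of a site, a strand of color $9$, a site, a strand of color $10$, and a site. These two strands have span $Q^{15}u$. Each end of the lock carries a *bundle* of $B$ hairs of length $Q^{17}u$.
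- A *string* is a plain path of span $3Q^{15}u$.

The *core* is the lock followed by the $N$ keys, with a string before each key and after the last one. Without the bundles, its diameter is at most $Q^{16}u$. We get $T_j$ by adding a plain path of span $Q^{18}u$ at each end of the core. Let $u_j$ be $2Q^{18}u$ plus the span of the lock. Then $|T_j|\le Q^{20}|T_{j-1}|$, and we take $T=T_{13k}$.

A placement of $T_j$ *covers* a pearl if the image of the pearl is contained in the image of the path of one of the new walls, or in the images of each of at least $B/4$ hairs of a bundle.

**Lemma 1.** *If a placement of $T_j$, $j\ge1$, has load at most $kB$ and covers no pearl, then $H$ is 3-colorable.*

*Proof.* By counting leaves, the image of a wall path or of a strand of span $w$ has length at least $w/(2k)$. Put $\tau=Q^{11}u$. In particular, the image of a letter has length at least $100\tau$. Call two strands *matched* if their images share an interval of length $\tau$.

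*Matched strands have the same color.* Suppose their colors are $c>c'$. A period of color $c$ has diameter at most $2Q^cu$. So a period that meets the center of the common interval has its wall inside that interval. The image of this wall has length at least $Q^cu/(2k)$. Its center is met by a period of color $c'$, of diameter at most $2Q^{c-1}u$. The pearl of that period is covered, a contradiction.

*The lock is stretched out.* Let $x_L,x_R$ be the positions of the ends of the lock. At most $kB(2Q^{16}u+1)/(Q^{17}u)\le B/2$ hairs of a bundle stay within $Q^{16}u$ of their root. Hence at least $B/4$ of them go farther on one common side, and we say that the bundle points to that side. No pearl lies strictly on that side of the root, so no strand protrudes there by as much as $\tau$.

Assume that the bundle at $x_L$ points left. Put $\sigma=2Q^{14}u$, which bounds the diameter of a site or a key. The images $I_9,I_{10}$ of the two long strands have length at least $50\sigma$. Since $I_9$ comes within $\sigma$ of $x_L$, it contains $[x_L+\sigma,x_L+49\sigma]$.

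If the other bundle also pointed left, then $I_{10}$ would contain $[x_R+\sigma,x_R+49\sigma]$. The bound on protrusion would give $|x_L-x_R|\le2\sigma$, and the two strands would be matched. So it points right. Hence all strands lie in $[x_L-\tau,x_R+\tau]$, we have $x_R\ge x_L+48\sigma$, and $I_{10}\supseteq[x_R-49\sigma,x_R-\sigma]$.

The middle site is farther than $10\sigma$ from $x_L$, since otherwise $I_{10}$ would contain $[x_L+11\sigma,x_L+47\sigma]\subseteq I_9$. Symmetrically, it is farther than $10\sigma$ from $x_R$. Thus the image of a key meets the image of at most one site.

*Words are rigid.* Consider a sequence of consecutive letters in which any three in a row have distinct colors. The images of neighbors intersect and are not matched. The two neighbors of a letter lie on opposite sides of it, or else they would be matched. So the images appear in monotone order.

Now take matched letters from two such sequences, and suppose that both have a neighbor on the right. Let $b\le b'$ be their right endpoints. The neighbor of the first contains $[b,b+99\tau]$ and differs in color from the second, so $b'-b<\tau$. Consequently the two neighbors are matched. The same holds on the left.

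*Keys rest in sites.* Consider the word $w_e$ in a key. The images of its middle $Q/3$ letters form an interval of length at least $10E$, whose center lies in $[x_L,x_R]$. The lock passes over this center, and each blank is adjacent to a letter, so some strand of the lock comes within $E$ of it. This strand is matched with one of the middle letters. By its color, it is a letter of a word $w_{e'}$ in a site.

On at least one side, $w_{e'}$ continues for $Q/3$ more letters. By rigidity the two words share a factor of length $Q/3$, up to reversal. Hence $e'=e$, and the two copies are matched letter by letter.

Color each non-isolated vertex by the unique site that its key meets. Suppose both ends of $e$ get the same site. The second letters of their copies of $w_e$ have both endpoints within $\tau$ of those of the site's second letter, so they are matched with each other. Applying rigidity twice, the letters of colors $7$ and $8$ are matched. This is impossible, so the coloring is proper. ∎

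*Proof.* (Proposition 1) Suppose $H$ is not 3-colorable. We claim that every placement of $T_j$ of load at most $kB$ has a position $y$ in its image with at least $jB/4$ vertices in $\{y-1,y,y+1\}$. Indeed, take a covered pearl, and the position $y$ that induction supplies for it. The covering wall or bundle contributes $B/4$ further hair vertices. For $j=13k$ the count exceeds $3kB$, which is absurd.

Suppose $H$ is 3-colorable. We place $T_j$ in $[0,u_j]$, with only the two ends of the backbone at $0$ and $u_j$. Each position will hold at most $2B$ hair vertices and at most $1+8Nj$ backbone vertices.

Lay the lock straight, using the inductive placement for each pearl. Lay the bundles and the two outer paths straight outwards. Lay each key over the site of its color. A string reaches its destination by overshooting and returning, with at most three vertices per position.

Over any word or blank of the lock, at most one key has letters. Superposed letters have the same walls, and their pearls lie side by side. So a position receives hair vertices from the interior of one pearl, or from at most two walls, or from one bundle. It receives at most $1+N+3(N+1)\le8N$ backbone vertices besides those interior to one pearl. As $1+104kN\le B$, the load of $T$ is at most $3B$. ∎

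## 4 The Matching Algorithm

Let $T$ be a caterpillar with $n$ vertices. A *relaxed placement* $f$ maps its vertices to $\mathbb Z$, and its stretch is measured on backbone edges only. Its *cost* at $y$ is
$$|f^{-1}(y)|+\sum_x \frac1{t(x)}.$$
The sum is over the hair vertices $x$ for which $y$ lies weakly between $f(x)$ and the position of the root of $x$, and $t(x)$ is the length of the hair of $x$. A placement of load $b$ has cost at most $4b$, because a contributing hair contributes at most $1$ and has a vertex within distance one of $y$. An edge $uv$ *crosses* $y$ if $f(u)\le y<f(v)$. The *crossing number* at $y$ counts the backbone edges that do so.

**Lemma 2.** *Suppose $T$ has a relaxed placement of stretch $1$, with cost at most $b$ and crossing number at most $S$ everywhere. Then a placement of load $O(b+\log n)$ can be found in time $n^{O(S+\log n)}$.*

*Proof.* A hair has class $c$ if its length is in $[2^c,2^{c+1})$. For a set $P$ of backbone vertices, let $r_c(P)$ count the hair vertices of class $c$ rooted in $P$. A *state* consists of a set $P$ with at most $S$ boundary edges in the backbone, and integers $0\le a_c\le n$ with
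$$\sum_c2^{-c}|a_c-r_c(P)|\le2b.$$
We allow a move from $(P,a)$ to $(P',a')$ if $P'$ contains $P$ and its backbone neighbors, $a'\ge a$, and $|P'\setminus P|+\sum_c(a'_c-a_c)\le b$. Sweeping the given relaxed placement from left to right, with $a_c$ counting the swept vertices of class $c$, leads from the empty state to the full state. There are $n^{O(S+\log n)}$ states, so we can find some such sequence.

The sequence places the backbone, and offers $a'_c-a_c$ seats of class $c$ at each position. Sort the hairs of each class by the positions of their roots, and give them the seats in order. The *range* of a hair is the least interval containing its root and its seats. At most $2^{-c}|a_c-r_c(P)|+1$ ranges of class $c$ cross the cut of a given state. So $O(b+\log n)$ ranges cross it in all.

Let each hair walk from its root to the left end of its range, and then to the right end, pausing once for each seat on the second pass. It stops when it runs out of vertices. Apart from pauses, it visits each position at most twice, and only if its range is not a single point. ∎

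It remains to show that few crossings suffice. From here on $B=\beta(T)$, $L=\lceil\log n\rceil+1$, and $R$ is an integer with $C_0L^2\le R\le n$, for a large constant $C_0$. Put
$$\theta=B/R^4,\qquad \mu=B/R^3,\qquad \lambda=B/R^2 .$$
A *job* is a set $A$ of vertices with an interval $J$, its *window*, in which it is to be placed later. Its weight $m(A)$ is $|A|$ unless vertex weights are specified. The *density* of a family of jobs at $y$ is the sum of $m(A)/|J|$ over the jobs with $y\in J$.

### 4.1 Straightening a Light Path

A path of small average weight may contain tiny heavy parts. The next lemma straightens it, while leaving each heavy part free to be arranged anywhere in a long window. We call the resulting rule a *gate*.

**Lemma 3.** *Let $\psi$ be a placement of a graph $(V,\mathcal E)$ in the levels $0,\dots,w$, where $3\le w\le6n$. Let the vertices have nonnegative integer weights of total $W\le\min(\theta w,n)$, and let $K\ge1$ be an integer. There are jobs $(A_i,J_i)$, each $A_i$ a union of consecutive levels and $J_i\subseteq[0,Kw]$, such that:*

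1. *$m(A_i)\le\lambda|J_i|$, the total weight of the jobs is at most $2W$, and their density is at most $B/R$ everywhere. If $m(A_i)\ge\lambda$, then $A_i$ has at most $m(A_i)/\theta$ levels.*
2. *Let $f_i$ be real maps on $V$ of stretch at most $\kappa$, where $\kappa\ge K$, with values between the ends of $J_i$. Then there is a map $F$ of stretch at most $\kappa$, integral if the $f_i$ are, with $|F-K\psi|\le Kw/30$. If $w/30<\psi(x)<29w/30$, then $F(x)=f_i(x)$ for some $i$ with $x\in A_i$.*
3. *The edges that cross a given position under $F$ but under no $f_i$ lie between $O(L^2)$ pairs of consecutive levels.*

*Proof.* We merge levels into *atoms*, starting with one atom per level. In comparisons, the first and last atoms count as infinitely heavy. The *leader* of a run of consecutive atoms is a heaviest one. As long as some run of $D+1$ atoms, not containing both ends, has weight more than $\mu D$ outside its leader, we merge that run.

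Charge the $D$ lost atoms to the weight outside the leader. A unit of weight is charged only when its atom at least doubles or becomes an end atom, so at most $L$ times. Hence an atom of weight $m$ has at most $1+mL/\mu$ levels, and at most $wL/R$ atoms are lost in all.

Number the final atoms from $0$, and let $m_i$ be their weights. An interior atom is *big* if $m_i\ge\lambda$, and *small* otherwise. For big $i$ put $t_i=\lceil m_i/\lambda\rceil\le 2m_i/\lambda$. Big atoms are isolated:

$(*)$ All other atoms within distance $10t_i$ of a big atom $i$ are lighter than $i$. Those on either side weigh at most $10\mu t_i\le20m_i/R$ together.

Indeed, a nearest atom that is not lighter would lead the run joining it to $i$, giving $m_i\le 10\mu t_i$. The second statement follows because $i$ is then a leader.

For big $i$ choose $b_i$ independently and uniformly from $\{t_i+1,\dots,2t_i\}$. For other atoms let $b_i=0$. Define tops $p_i$ and bottoms $\bar p_i=p_i-b_i$ as follows. Put $p_0=0$. Put $p_{i+1}=\bar p_i$ if $i$ or $i+1$ is big, and $p_{i+1}=\bar p_i+1$ otherwise. Compared with a steady climb, a big atom loses at most $8m_i/\lambda$ in height. So if $i$ is a big atom or an end atom, and leads the run between $i$ and an interior atom $j$, then by integrality
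$$p_i-p_j\ge\tfrac12(i-j-1)\quad (j<i),\qquad \bar p_j-\bar p_i\ge\tfrac12(j-i-1)\quad(j>i).\tag{1}$$

For interior $i$ let $J_i=[K\bar p_i,Kp_i]$. By (1) with leader $0$, it lies in $[0,Kw]$. Let $A_i$ be the atom itself if it is small, and the union of the atoms within distance $8t_i$ if it is big. Assertion 1, except for the density, follows from $(*)$ and the bound on the number of levels in an atom.

*Defining $F$.* Consider a run $[a,b]$ of interior atoms whose two flanking atoms are at least as heavy as all of its atoms. We define a map on it that equals $Kp_a$ on atom $a$ and $Kp_b$ on atom $b$. If the run has no big atom, use $Kp_j$ on atom $j$.

Otherwise let $i$ be its leader. By $(*)$, $i$ is at distance at least $10t_i$ from $a$ and $b$. Let $F',F''$ be the maps for $[a,i-1]$ and $[i+1,b]$. Use $\min(F',f_i)$ to the left of $i$, use $f_i$ on atom $i$, and use $\max(F'',f_i)$ to its right. On the atoms $i\pm1$ this equals $f_i$, so the stretch is at most $\kappa$. By (1), the values on atoms $a$ and $b$ are unchanged.

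Suppose $x$ is to the left of $i$ and $f_i(x)<F'(x)$. Inductively $F'(x)=f_l(x)$ with $x\in A_l$ and $a\le l<i$. Then $p_l>\bar p_i$, so $i-l\le4t_i$ by (1). If $l$ is big, then $8t_l\le i-l$ by $(*)$. In either case $x\in A_i$. The right side is symmetric.

Apply this to the run of all interior atoms, and use $Kp_j$ on the two end atoms. The index of an atom differs from its levels by at most $wL/R$. Heights differ from indices by at most $8W/\lambda$, and $8t_i\le16W/\lambda$. Since $W/\lambda\le w/R^2$, assertion 2 follows.

*Overlaps of windows.* Fix an integer height $y$. Call a big atom $i$ a *candidate* if $y\le p_i\le y+2t_i$. This depends only on the $b_l$ with $l<i$, and it holds whenever $Ky\in J_i$.

Let $i<j$ be consecutive candidates. Suppose the leader $l$ of $[i,j]$ is heavier than both. Then (1) and $(*)$ give $p_l\ge p_i\ge y$ and $\bar p_l\le\bar p_j-2t_j\le y$, making $l$ a candidate. So there are only two cases.

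*case 1: $j$ is a leader.* By (1), $j-i\le5t_j$, and so $m_j\ge2m_i$ by $(*)$.

*case 2: $i$ is a leader.* Now $\bar p_j-\bar p_i\le4t_i$, so $j-i\le9t_i$. With all other choices fixed, a big atom $j$ in this range is a candidate for at most $2t_j+1\le6m_j/\lambda$ of the $t_i$ values of $b_i$. By $(*)$, this case has probability at most $60/R$, given the choices before $i$.

Case 1 cannot occur $L$ times in a row. So after any candidate, with conditional probability at least $1/2$, fewer than $L$ more follow. By a union bound, with probability at least $1/2$ every height has $O(L^2)$ candidates. Fix such an outcome.

Between two small atoms at height $y$, or two unit steps up from $y$, there is a big atom whose window contains $Ky$. This proves assertion 3, and bounds the density by $O(\lambda L^2)\le B/R$. ∎

### 4.2 Removing the Crowded Places

The backbone can pass very many times only over a small set of positions. Over that set most of its passes are light, and we straighten them. A *piece* is a subpath of the backbone with some of the hairs rooted on it.

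**Proposition 2.** *Let $B\le M\le n^2$, and let $A$ be a piece with $|A|\le M$ and at most $M/\theta$ backbone vertices. There are an interval $U$ with $M/B\le|U|\le4M/B$, a function $\eta:\mathbb Z\to\mathbb Z_{\ge0}$ supported on $U$, and jobs $(A',J')$, with $A'$ a piece and $J'\subseteq U$, such that:*

1. *$\sum_y(R^{\eta(y)}-1)\le2|U|/R$.*
2. *$|A'|\le\min(M/R,\lambda|J'|)$. If $|A'|\ge B$, then $A'$ has at most $|A'|/\theta$ backbone vertices. The density at $y$ is $O(B)\eta(y)$.*
3. *Any relaxed placements of the jobs in their windows, of stretch at most $20$, yield a relaxed placement of $A$ in $U$ of stretch at most $20$. At each $y$, its cost exceeds the sum of their costs by $O(B)(1+\eta(y))$, and its crossing number exceeds the sum of theirs by at most $R^9$.*

*Proof.* Restrict an optimal placement to $A$. Merge consecutive positions greedily, closing a group once it holds at least $B$ vertices of $A$. This gives a placement $g$ of load at most $2B$ on at most $M/B+1$ positions.

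Extend the backbone of $A$ in both directions by weightless dummy vertices, each placed where the nearest real one is. Let $X_1$ be a shortest subpath that contains the real backbone and whose size is a power of two. Its *dyadic* subpaths are those obtained by repeated halving. Put $S=R^7$.

In round $i=1,2,\dots$ we are given $X_i\subseteq X_1$. Let $\Omega_i$ be the union of all intervals $J$ that contain the positions of more than $S|J|$ vertices of $X_i$. A minimal subcover covers no position more than twice, so $|\Omega_i|\le2|X_i|/S$. Let $d_i(y)$ be the distance from $y$ to $\mathbb Z\setminus\Omega_i$.

Call a dyadic subpath $I$ *admissible* if $d_i(g(v))\ge200|I|$ for all $v\in I$. Note that $X_1$ itself is not admissible. The *blocks* of the round are the maximal admissible subpaths contained in $X_i$. For a block $I$ with $\ell$ vertices, define:

- $y_I$, the position of its first vertex, and $Z_I=[y_I-60\ell,\,y_I+60\ell]$;
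- $\hat I$, the path $I$ with the $\ell$ vertices before it and the $\ell+1$ after it;
- $W_I$, the number of real vertices of $\hat I$, plus $\min(t,\ell)$ for each hair of $A$ of length $t$ rooted in $\hat I$.

The block is *light* if $W_I\le\theta\ell$. Let $X_{i+1}$ be the union of the other blocks. The sets $X_i$ and $\Omega_i$ decrease, so a subpath that is admissible in round $i+1$ is contained in $X_{i+1}$ or disjoint from it. Thus a vertex $v\in X_i$ that lies in no block has $d_i(g(v))<200$. We say that it *retires*. By the definition of $\Omega_i$, at most $200S$ vertices retire at any one position in a round.

We claim that in each round, for each $y$,
$$\#\{I:y\in Z_I\}=O(S),\qquad \sum_{I:\,y\in Z_I}W_I/|I|=O(B),\tag{2}$$
and that no such block exists unless $y\in\Omega_i$.

Indeed, maximality gives $200\ell\le d_i(y_I)\le402\ell$. So if $y\in Z_I$, then $D=d_i(y)$ lies in $[140\ell,462\ell]$. The blocks in (2) are therefore disjoint paths of size $\Theta(D)$, placed in $[y-D,y+D]$. This interval meets the complement of $\Omega_i$, so it holds $O(SD)$ vertices of $X_i$. It also holds all the vertices counted in the $W_I$. There are $O(BD)$ of these, and each is counted $O(1)$ times. This proves (2).

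Summing (2) over $y$ gives $\sum_IW_I=O(B|\Omega_i|)$, so $|X_{i+1}|=O(R^4|\Omega_i|)$. Since $|\Omega_1|\le4M/(\theta S)$, we get
$$|\Omega_i|\le R^{-2i}M/B .$$
In particular there are $O(L)$ rounds. Let $\eta(y)$ count the rounds with $y\in\Omega_i$. Let $U$ be an interval of the stated size containing $\Omega_1$ and the image of $g$. Assertion 1 follows.

For each light block, of any round, call a hair rooted in $\hat I$ *short* if its length is at most $\ell$. Give each real vertex of $\hat I$ weight one plus the total length of its short hairs. Apply Lemma 3 to $\hat I$ twice, once in each direction, with $w=3\ell$ and $K=20$. Translate each gate by $y_I-\xi$, with an independent uniform $\xi\in\{6\ell+1,\dots,15\ell\}$.

Our jobs are those of these gates, with short hairs included and dummy vertices omitted. Their windows lie in $Z_I$, and their sizes are at most $\theta\ell\le\theta|\Omega_1|\le M/R$.

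At a position $y\in Z_I$, a gate has density at most $B/R$, and expected density at most $2W_I/(9\ell)$. By (2) and Chernoff's bound, the total density at $y$ is $O(B)\eta(y)$, except with probability $2^{-R}$. Fix translations for which this holds at all $y\in U$. This proves assertion 2.

Given relaxed placements of the jobs, extend each along the backbone by constants and form the gates. Let $G_I$ be the minimum of the two gates on $\hat I$. We have $|g-y_I|\le2\ell$ on $\hat I$. By Lemma 3,

- $G_I\ge y_I+3\ell>g$ on $I$;
- $G_I<y_I-2\ell\le g$ within distance $\ell/10$ of either end of $\hat I$.

On the backbone, let $f$ be the maximum of $g$ and all the $G_I$ that are defined there. By the second inequality, $f$ has stretch at most $20$. Moreover, if $f(v)>g(v)$, then $f(v)$ is the position of $v$ in some job that contains it.

In that case the short hairs of $v$ are placed as in this job. All other hair vertices keep their positions under $g$. A hair that is not short pays at most one extra unit of cost, and only on $Z_I$. At most $W_I/\ell$ such hairs are rooted in $\hat I$. So (2) gives the bound on the cost.

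Finally, suppose $f(u)\le y<f(v)$ for a backbone edge $uv$. The edge also crosses $y$ under a map that attains the maximum at $v$, where we prefer $g$ in a tie. If this map is $g$, then $v$ lies in no light block, so it retired at position $y+1$. There are $O(SL)$ such edges. Otherwise the edge crosses $y$ in one of $O(SL)$ gates, each of which adds $O(L^2)$ crossings to those of its jobs. The total is $O(SL^3)\le R^9$. ∎

### 4.3 Placing the Jobs

**Lemma 4.** *Consider jobs with $\max(B,M/R)<|A|\le M$ and $|A|\le\lambda|J|$, of density $\phi$. One can efficiently choose in each window an interval of $\lfloor10|A|/B\rfloor$ positions, its* slot*, so that each $y$ lies in $O(1+\phi(y)/B)$ slots.*

*Proof.* Cut $\mathbb Z$ into cells of $u=\lceil10M/B\rceil$ positions. Every window has more than $RM/B\ge4u$ positions, so the cells inside it cover at least half of it. Spread each job evenly over these cells. The cell of $y$ receives at most $2u\phi(y)$, and at most $2u\phi(y)+M$ after rounding by [LST90]. Its slots then have total size $O(u)(1+\phi(y)/B)$. Pack them into the cell from left to right, returning to its left end whenever the next slot does not fit. Two consecutive passes use more than $u$ positions. ∎

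**Proposition 3.** *Let $q=\lceil2\log n/\log R\rceil$. Then $T$ has a relaxed placement of stretch $1$, cost $O(qB)$ and crossing number at most $R^{10}$.*

*Proof.* Apply Proposition 2 to $T$ with $M=n^2$, and translate the outcome uniformly at random within a slot of $2|U|$ positions. In stage $j=1,\dots,q$, take the jobs with
$$\max(2B,\,n^2/R^{j+1})<|A|\le n^2/R^j .$$
All of them were created earlier. Give them slots by Lemma 4. Apply Proposition 2 to each with $M=|A|$, and translate its interval $U$, with its jobs and its function $\eta$, independently and uniformly within its slot.

The jobs left at the end have size at most $2B$. Put each at a single position of its window, by rounding the uniform fractional assignment.

Let $\nu(y)$ count all the slots containing $y$, and let $\bar\eta$ be the sum of all the functions $\eta$. The total density of all jobs is $O(B)\bar\eta(y)$. So Lemma 4 gives, for every outcome,
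$$\nu(y)=O(q+\bar\eta(y)).\tag{3}$$

A slot offers at least $|U|$ translations. So by assertion 1 of Proposition 2, each job whose slot contains $y$ satisfies $\mathbb E R^{\eta(y)}\le1+2/R$, given the earlier stages. Therefore
$$\mathbb E\left[R^{\bar\eta(y)}(1+2/R)^{-\nu(y)}\right]\le1 .$$
By (3), $(1+2/R)^{\nu(y)}\le2^{q+\bar\eta(y)}$, and hence $\mathbb E(R/2)^{\bar\eta(y)}\le2^q$. There are $O(n^2)$ relevant positions. So in some outcome $\bar\eta(y)=O(q)$ for all $y$, and then $\nu(y)=O(q)$ as well.

Now assemble the relaxed placements in reverse order of the stages, using assertion 3 of Proposition 2. The jobs put at single positions have total cost $O(qB)$ at each position, and no crossings. The result has stretch at most $20$, cost $O(qB)$ and crossing number $O(qR^9)$. Replace it by $\lfloor f/20\rfloor$. ∎

### 4.4 The Main Theorem

**Theorem 1.** *There are constants $c,C>0$ for which the following hold.*

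1. *For $1\le r\le\log n/\log\log n$, the bandwidth of an $n$-vertex caterpillar can be approximated to within a factor of $r$ in deterministic time $2^{O(n^{C/r})}$.*
2. *Let $r(n)$ be a nondecreasing positive integer function, computable in time $n^{O(1)}$, with $r(n)\le c\log n/\log\log n$ for large $n$. Under ETH, no algorithm approximates the bandwidth of caterpillars to within $r(n)$ in time $2^{O(n^{c/r(n)})}$.*

*Proof.* Let $C'\ge3$ be a large constant, let $C=11C'$, and assume that $n$ is large. If $r<C'$, try all orders. If the bandwidth is at most $2\log n$, use [Sax80]. Otherwise $\beta(T)\ge\log n$. Take $R=\lfloor n^{C'/r}\rfloor$, which is in the permitted range. Run the search of Lemma 2 with $S=R^{10}$ and $b=1,2,\dots$ until it succeeds. By Proposition 3 the resulting load is $O(r/C')\beta(T)$, which gives ratio $r$ when $C'$ is large enough. The time is $2^{O(R^{11})}$.

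We turn to the second part. Proposition 1 with $k=6r$ gives a caterpillar of bandwidth at most $6B$ or more than $6rB$, according to whether $H$ is 3-colorable. It has at most $(rN)^{ar}$ vertices, for an absolute constant $a\ge1$. Put $c=1/(4a)$.

Given $H$ with $N$ large, let $n$ be the least power of two with $n^{1/r(n)}\ge N^{2a}$, and let $r=r(n)$. The bound on $r$ gives $n^{1/r}\ge(\log n)^{1/c}\ge r^{2a}$. So $(rN)^{ar}\le n$. Pad the caterpillar to $n$ vertices by prolonging its backbone, which affects neither case.

By minimality and monotonicity, $n^{1/r}\le2N^{2a}$. Hence $\log n\le n^{c/r}\le2\sqrt N$. The reduction and the supposed algorithm would together decide 3-colorability in time $2^{O(\sqrt N)}$, contrary to ETH. ∎

## 5 Applications

### 5.1 Polynomial Time Approximation

**Corollary 1.** *Under ETH, the best ratio achievable in polynomial time for the bandwidth of caterpillars is $\Theta(\log n/\log\log n)$. If NP has no quasi-polynomial algorithms, then ratio $\log^{1-\varepsilon}n$ is not achievable in polynomial time, for any fixed $0<\varepsilon<1$.*

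*Proof.* The upper bound is that of [FT09]. The first lower bound follows from Theorem 1, since $n^{c/r}\ge\log n$ throughout its range. For the second, apply Proposition 1 with $k=6r$ and $r=\lceil\log^{2/\varepsilon}N\rceil$. Then $\log n=O(r^{1+\varepsilon/2})$. So the reduction is quasi-polynomial, and $\log^{1-\varepsilon}n\le r$ for large $N$. ∎

*Remark 1.* The two assumptions give different bounds for a reason. By Theorem 1, ratio $\delta\log n/\log\log n$ is attainable in quasi-polynomial time for every fixed $\delta>0$. So no quasi-polynomial reduction from an NP-complete problem can produce a gap of this order on caterpillars, unless NP has quasi-polynomial algorithms.

### 5.2 Arbitrary Trees

**Theorem 2.** *For every fixed $0<\varepsilon<1$, a randomized algorithm approximates the bandwidth of $n$-vertex trees to within $2^{O(1/\varepsilon^2)}$, in expected time $2^{O(n^\varepsilon)}$.*

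Let $r=\lceil6/\varepsilon\rceil$ and $R=\lfloor n^{1/r}\rfloor$. We try all values of $B$ and keep the best result, so we may assume $B=\beta(T)$. All maps are now defined on the whole tree, and stretch refers to all edges.

A *scheme* of slope $K$ for a set $Y$ is a family of jobs together with a rule. Given real maps $f_i$ of stretch at most $\kappa$, where $\kappa\ge K$, with values in the windows, the rule produces a map $F$ of stretch at most $\kappa$. For each $x\in Y$ it must give $F(x)=f_i(x)$ for a job containing $x$. Applying $y\mapsto b\pm2y$, with $b$ an integer, to a scheme and its windows doubles the slope and does not increase the maximum density.

**Lemma 5.** *Let $g$ be a placement, let $1\le s\le n$ be an integer, and let $Y$ be a set with $|Y|\le50Bs$ and with $g(Y)$ in an interval $I$ of length $20s$. There is a procedure of expected time $n^{O(rR^5)}$ that either fails or returns a scheme for $Y$ with the following properties.*

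- *Its slope is $2^{O(r)}$ and its density is $2^{O(r)}B$.*
- *Its windows lie within $2s$ of $I$, and always $|F-g|\le2s$.*
- *Each job has $|A|\le2B$ or $|A|\le\min(\theta s,\lambda|J|)$.*

*It does not fail if some placement $f^*$ with $|f^*-g|\le s$ puts at most $2B$ vertices of $Y$ at each position.*

*Proof.* We will search for placements within $s$ of $g$ that have prescribed values at some vertices, and prescribed bounds on the number of vertices of $Y$ in each of $O(R)$ cells. This takes time $n^{O(R)}$: for each subtree, tabulate the feasible positions of its root together with the vectors of counts.

If $s\le300R$, search for a placement with at most $2B$ vertices of $Y$ per position. Return it, with one job for each position.

Otherwise let $s'=\lfloor s/R\rfloor$ and $\ell=\lfloor s'/100\rfloor$. Call $x\in Y$ *heavy* if more than $\theta\ell$ vertices of $Y$ are within distance $10\ell$ of it. A maximal set of heavy vertices at mutual distances above $20\ell$ has size $O(R^5)$. Try all values of $f^*$ on this set. For each guess, search for a placement $g'$ that agrees with it and has at most $2Bs'$ vertices of $Y$ in each cell of $s'$ positions.

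For each multiple $z$ of $s'$, let $Y_z$ consist of the heavy vertices with $|g'-z|\le10s'$. Recurse on $(g',s',Y_z)$ to get a scheme $F_z$. If $Y_z$ is empty, take $F_z=g'$. There are $O(R)$ calls, and the depth of the recursion is $O(r)$.

For the correct guess, $|g'-f^*|\le40\ell\le s'$ on the heavy vertices. Clipping $f^*$ to $[g'-s',g'+s']$ then shows that no call fails. We continue with any guess for which no call fails. Put
$$\Phi=\max_z\ \min\big(z+2(F_z-z),\ z-2(F_z-z)\big),$$
with two separate copies of the jobs of $F_z$. At a vertex $x$, the term of $z$ is at most $g'(x)+4s'-|g'(x)-z|$. For the nearest $z$ it is more than $g'(x)-6s'$. So $|\Phi-g'|\le6s'$, and at a heavy vertex $x$ the maximum is attained with $x\in Y_z$.

It remains to treat the other vertices of $Y$. Root the tree, and group the vertices of depth in $[i\ell,(i+1)\ell)$ by their ancestor at depth $\max(0,(i-2)\ell)$. A group has diameter at most $6\ell$, and each vertex is within $\ell$ of at most three groups.

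Let $P$ be a group containing a non-heavy vertex of $Y$, and let $y_P$ be the position of that vertex under $g'$. The set $Y_P$ of vertices of $Y$ within $\ell$ of $P$ has size at most $\theta\ell$. Apply Lemma 3 with $\psi=\max(0,\ell-\mathrm{dist}(\cdot,P))$, unit weights on $Y_P$, and $K=10^4$, keeping only vertices of $Y_P$ in its jobs. Translate the gate by $y_P-K\ell/2+\xi$, with $\xi$ uniform in $\{1,\dots,s'\}$. Add the job $Y_P$ with window $[y_P+8s',y_P+9s']$. On the $\ell$-neighborhood of $P$, let $G_P$ be the minimum of the gate and the map of this job.

On this neighborhood $|\Phi-y_P|\le7s'$. Since $K\ell\ge50s'$, the gate is below $y_P-20s'$ where $\psi\le\ell/30$, and above $y_P+20s'$ where $\psi\ge29\ell/30$. In particular $G_P>\Phi$ on $P$, and $G_P<\Phi$ where $\psi=0$. Hence the maximum $F$ of $\Phi$ and all the $G_P$ is a scheme for $Y$. We have $|F-g'|=O(s')$, and all windows are within $O(s')$ of $g'(Y)$, which gives the required distances.

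The groups whose windows contain a given position have $\sum|Y_P|=O(Bs')$, by the choice of $g'$. By Chernoff's bound, their jobs have density $O(B)$ everywhere with high probability. This event, and the one in Lemma 3, can be checked and resampled. The windows that come from $F_z$ lie within $24s'$ of $z$. So each level of the recursion multiplies the slope and the density bound by a constant. ∎

*Proof.* (Theorem 2) Let $A$ be a set with $|A|\ge B$. Merging positions of an optimal placement as in Proposition 2 shows that Lemma 5 succeeds for $Y=A$, $g=0$ and $s=\lceil|A|/B\rceil$. The scheme fits in a slot of $\lfloor10|A|/B\rfloor$ positions, and its jobs have size at most $\max(2B,|A|/R)$.

Start with the whole tree, and run the stages of Proposition 3 with these schemes in place of Proposition 2. By Lemma 4, each of the $O(r)$ stages multiplies the bound on the total density by $2^{O(r)}$. The jobs of size at most $2B$ are finally put at single positions, with load $2^{O(r^2)}B$. In the assembled map, every vertex has the position of one such job that contains it, and the stretch is $2^{O(r)}$. Dividing by the stretch and rounding down gives a placement of load $2^{O(r^2)}B$. ∎
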